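\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Exact Codebook Size for Millimeter Wave Channel Estimation via a Log-Determinant Phase Transition in Kronecker Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery of a sparse $N\times N$ matrix $X$ by $\ell_1$ minimization from $AXB^H$, where $A$ and $B$ are complex Gaussian codebooks with $m$ beams each. This is the second stage of the millimeter wave (mmWave) channel estimator of Li, Fang, Li and Wang, who use $m$ of order $pL\log N$ for $L$ clusters of angular width $p$. For $m$ polynomially smaller than $N$, we determine the exact threshold for separated clusters:
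\[
m^\star=p\min_{0<\theta<1}\frac{\log(N/m)-\frac L2\log(1-\theta^2)}{\theta}.
\]
This is also the exact worst-case threshold among matrices with $p^2L$ nonzero entries and at most $p$ in each row and column. It is a special case of a formula involving the singular values of the sign matrix of $X$. Unlike the Donoho--Tanner threshold, it depends on the phases of the entries, and low rank is the least favorable case. As a consequence, for $L\le p^2$ the sample complexity of the two-stage estimator is $pL^{3/2}$ up to logarithmic factors, rather than $pL^2$.
\end{abstract}

\section{Introduction}
An mmWave link with one radio frequency chain at each end is trained by pairing transmit beams from one codebook with receive beams from another. Each pilot reveals one entry of a matrix $AH_vB^H$, where $H_v$ is the beam space channel. The sensing operator is therefore a Kronecker product, and the sharp theory of compressed sensing with independent measurements does not apply to it.

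Li, Fang, Li and Wang \cite{Li} observed that angular spreads make $H_v$ both sparse and low rank. They proposed to complete $AH_vB^H$ first and then to recover $H_v$ by $\ell_1$ minimization. For $L$ clusters of width $p$, their analysis asks for about $pL$ beams per codebook and $pL^2$ pilots, against $p^2L$ pilots for direct compressed sensing. They concluded that low rank pays off when $L<p$. These are sufficient conditions only. They leave open how many beams and pilots the method really needs, and how much is lost through the product structure.

In this paper, we answer these questions for Gaussian codebooks. We find the minimal codebook size with its exact leading constant. It grows like $p\sqrt L$, so the method of \cite{Li}, with no change to the algorithm, needs about $pL^{3/2}$ pilots and retains its advantage almost up to $L=p^2$.

The threshold is of a new type. With independent Gaussian measurements, only the number of nonzero entries matters. With a Kronecker product, the threshold is governed by a log-determinant of the sign matrix, and two matrices with the same support and the same magnitudes can have different thresholds. Our results hold for fixed supports and fixed signs, with no randomness in the signal. They show that the clustered channel of \cite{Li} is the hardest of all matrices with the same total sparsity and the same sparsity per row and column.

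Section \ref{sec:model} gives the system model and reviews earlier work. Section \ref{sec:channel} describes the channel and defines the threshold. The main results are proved in Section \ref{sec:main}, using three lemmas whose proofs are in the appendices. Section \ref{sec:num} evaluates the formula, and Section \ref{sec:con} concludes.

\section{System Model and Prior Work}\label{sec:model}
Write the channel as $H=A_{\rm BS}H_vA_{\rm MS}^H$, where the columns of $A_{\rm BS}$ and $A_{\rm MS}$ are steering vectors on grids of $N$ angles. Let $Z$ and $F$ be the combining and beamforming codebooks, each with $m$ columns. Put $A=Z^HA_{\rm BS}$ and $B=F^HA_{\rm MS}$. Without noise, $T$ pilots reveal the entries of
\begin{equation}
Y=AH_vB^H\in\C^{m\times m}
\end{equation}
on a uniformly random set $\Omega$ of size $T$.

As in \cite[Theorem 1]{Li}, we take $A$ and $B$ to be Gaussian. Specifically, they are independent, with i.i.d.\ $\mathcal{CN}(0,1/m)$ entries. For unitary steering matrices this is realized by Gaussian $Z$ and $F$. Every vector is a multiple of the sum of two constant-modulus vectors, so one such measurement can be assembled from four phase-only pilots.

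Our main object is the program
\begin{equation}\label{bp}
\min_{X'}\ \|X'\|_1\quad\text{s.t.}\quad AX'B^H=AXB^H,
\end{equation}
where $X\ne0$ is fixed before $A$ and $B$ are drawn. It \emph{succeeds} if $X$ is the unique minimizer, and \emph{fails} if $X$ is not a minimizer.

A Kronecker product has no better restricted isometry constant than its factors \cite{Jokar,Duarte}. This leads to pessimistic bounds when all sparse supports must be handled \cite{Shabara}. Hierarchical sparsity helps \cite{Roth}, but one codebook must then be as large as the number of occupied columns. The closest earlier result is due to Dasarathy, Shah, Bhaskar and Nowak \cite{Dasarathy}. They proved that (\ref{bp}), with sparse binary matrices, succeeds for $m$ of order $\sqrt{kN}\log N$ when each row and column of $X$ has at most $k$ nonzero entries. None of these works gives a sharp threshold.

Sharp thresholds are known for independent Gaussian measurements \cite{DT,Maleki} and, at a fixed measurement ratio, for several structured ensembles \cite{Projection}. For block-diagonal sampling, Monajemi and Donoho \cite{Monajemi} found a displacement of the threshold that vanishes with the dimension. For sums of $L$ rank-one matrices with $p$-sparse factors, the polynomial-time sketches in \cite{Bahmani,Woodruff} use about $pL^2$ measurements, and those in \cite{Liu} use about $p^2L$, ignoring logarithms.

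Throughout, $N\to\infty$ and
\begin{equation}
N^\gamma\le m\le N^{1-\gamma},\qquad \ell\triangleq\log(N/m),
\end{equation}
for a fixed $\gamma>0$. Thus $\ell$ has order $\log N$. The abbreviation w.h.p.\ means with probability tending to one, uniformly over the fixed matrices concerned. Constants $c,C$ and implied constants may depend on fixed parameters such as $\gamma$. A \emph{line} is a row or a column. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\|\cdot\|$ is the Euclidean or spectral norm, and $\langle X,V\rangle=\Re\tr X^HV$. The matrix $X_G$ agrees with $X$ on $G$ and vanishes elsewhere.

\section{Channel Model and Its Sign Structure}\label{sec:channel}
In the model of \cite{Li},
\begin{equation}\label{channel}
H_v=\sum_{l=1}^L\alpha_l\beta_l^T,
\end{equation}
where each $\alpha_l$ and $\beta_l$ has at most $p$ nonzero entries. We call the channel \emph{separated} if each has exactly $p$, the $\alpha_l$ have disjoint supports, and the $\beta_l$ have disjoint supports. The nonzero gains are arbitrary.

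Let $\sgn X$ have entries $X_{ij}/|X_{ij}|$ on the support of $X$ and zeros elsewhere. For a separated channel, $\sgn H_v$ has $L$ nonzero singular values, all equal to $p$. The subdifferential $\partial\|X\|_1$ consists of the matrices $S$ that agree with $\sgn X$ on the support and satisfy $\|S\|_\infty\le1$.

Let $g,h$ be independent standard complex Gaussian vectors. Define the convex function
\begin{equation}\label{J}
J(S)\triangleq\tfrac12\log\E e^{2\Re g^HSh}=-\tfrac12\log\det(I-S^HS),
\end{equation}
with $J(S)=\infty$ if $\|S\|\ge1$. Our threshold is expressed through
\begin{equation}\label{Phi}
\Phi(S)\triangleq\inf_{\theta>0}\frac{\ell+J(\theta S)}{\theta}.
\end{equation}
Let $J^*$ be the convex conjugate of $J$. By \cite[Theorem 13.5]{Rock}, $\Phi$ is the support function of
\begin{equation}
\mathcal B\triangleq\{V:J^*(V)\le\ell\}.
\end{equation}
In particular, $\Phi$ is a unitarily invariant norm. For $S\neq0$, Chernoff's bound at the minimizing $\theta$ gives
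\begin{equation}\label{chernoff}
\Pr\{\Re g^HSh\ge t\Phi(S)\}\le e^{-2t\ell},\qquad t\ge1.
\end{equation}
For $\|S\|<1$ we have $\|S\|_F^2\le2J(S)\le\|S\|_F^2/(1-\|S\|)$. Hence
\begin{equation}\label{bounds}
\max\{\ell\|S\|,\sqrt{2\ell}\|S\|_F\}\le\Phi(S)\le\ell\|S\|+\sqrt{2\ell}\|S\|_F.
\end{equation}
At the minimizing $\theta$, with $u_a=\theta^2\sigma_a(S)^2$, differentiation gives
\begin{equation}\label{stat}
\theta\Phi(S)=\sum_a\frac{u_a}{1-u_a}=\ell-\frac12\sum_a\log(1-u_a).
\end{equation}

We also need a quantity that accounts for individual lines. Let $\kappa(S)$ be the largest squared Euclidean norm of a line of $S$. Let $\Lambda(S)$ be the positive solution of
\begin{equation}\label{Lambda}
\frac{\kappa(S)}{\Lambda}+\frac{\|S\|_F^2}{\Lambda^2}=\frac1\ell.
\end{equation}
Finally, for real $p,L>0$, put
\begin{equation}\label{mstar}
m^\star(p,L)\triangleq p\min_{0<\theta<1}\frac{\ell-\frac L2\log(1-\theta^2)}{\theta}.
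\end{equation}
The argument for (\ref{bounds}) also gives
\begin{equation}\label{mbounds}
p\max\{\ell,\sqrt{2L\ell}\}\le m^\star(p,L)\le p\ell+p\sqrt{2L\ell}.
\end{equation}

\section{Sharp Analysis of the Two-Stage Scheme}\label{sec:main}
\subsection{The Scheme}
The estimator of \cite{Li} has two stages.
\begin{enumerate}
\item Find $\hat Y$ of minimal nuclear norm that agrees with $Y$ on $\Omega$.
\item Find $\hat H_v$ of minimal $\ell_1$ norm with $A\hat H_vB^H=\hat Y$.
\end{enumerate}
The first stage costs about $mL$ pilots. The training overhead is thus decided by the smallest $m$ for which (\ref{bp}) succeeds.

\subsection{Theoretical Results}
We first give conditions for success and for failure that apply to every matrix. Let $s$ be the number of nonzero entries of $X$, and let $k$ be the largest number in a line.

\begin{theorem}\label{t1}
Fix $\epsilon\in(0,1)$.

(a) If some $S\in\partial\|X\|_1$ satisfies
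\[
m\ge(1+\epsilon)\max\{\Phi(S),\Lambda(S)\},
\]
then (\ref{bp}) succeeds w.h.p.

(b) If
\[
m\le(1-\epsilon)\max\Big\{k\ell,\ \min_{S\in\partial\|X\|_1}\Phi(S)\Big\},
\]
then (\ref{bp}) fails w.h.p.
\end{theorem}

\begin{IEEEproof}
Let $\mathcal R=\{A^HMB:M\in\C^{m\times m}\}$. The matrix $X$ is a minimizer if and only if $\mathcal R$ meets $\partial\|X\|_1$. We first construct such a certificate under (a), and then rule one out under (b).

The construction uses independent parts of the codebooks in turn, as in the golfing scheme of Gross \cite{Gross}. A \emph{block} is a set of $\mu$ row indices, where $\mu$ has order $m$. Let $A_0,B_0$ consist of these rows of $A,B$, rescaled to have variance $1/\mu$, and write
\begin{equation}\label{block}
P=A_0^HA_0=I+\Delta,\qquad Q=B_0^HB_0=I+\Gamma.
\end{equation}
In the next two lemmas, $G$ is a fixed set of positions, with $O(m/\ell)$ in each line and $O(m^2/\ell)$ in total.

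\begin{lemma}\label{l1}
Let $R$ be fixed, with $\|R\|_\infty\le1$, $\|R\|+\kappa(R)=O(m/\ell)$ and $\|R\|_F^2=O(m^2/\ell)$. From two disjoint blocks, the first of size $\mu$, one can w.h.p.\ construct $W\in\mathcal R$ such that
\[
\|(W-R)_G\|_\infty\le2\ell^{-1/4},\quad \|(W-R)_{G^c}\|_\infty\le\tau+o(1).
\]
Here $\tau$ may be a sufficiently large constant. It may also be any constant in $(0,1)$ such that, for a constant $\eta\in(0,1)$,
\begin{equation}\label{sharp}
\tau^2\mu\ge(1+\eta)\max\{\Phi(R),\Lambda(R)\}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{appA}.
\end{IEEEproof}

\begin{lemma}\label{l2}
Let $R$ be fixed and supported on $G$, with $\|R\|_\infty\le1$. From one block, one can w.h.p.\ construct $W\in\mathcal R$ with $W_G=R$ and $\|W\|_\infty=O(\ell)$. Moreover, w.h.p., $\|AEB^H\|_F\ge c\|E\|_F$ for all $E$ supported on $G$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{appB}.
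\end{IEEEproof}

Let $S$ be as in (a). Choose $\eta>0$ so small that
\[
(1-2\eta)^2(1-\eta)(1+\epsilon)\ge1+\eta.
\]
By (\ref{bounds}) and (\ref{Lambda}), $S$ satisfies the norm conditions of Lemma \ref{l1}. The set $G=\{(i,j):|S_{ij}|>\eta\}$ contains the support of $X$. It has at most $\kappa(S)/\eta^2$ positions per line and $\|S\|_F^2/\eta^2$ in total, as required.

Take one block of size $\lceil(1-\eta)m\rceil$ and divide the remaining rows into ten blocks of nearly equal size. Apply Lemma \ref{l1} to $R_1=S$, using the large block first and $\tau=1-2\eta$. This gives $W_1$.

Define $R_{t+1}=(R_t-W_t)_G$. Any matrix supported on $G$ with entries bounded by one satisfies the norm conditions of Lemma \ref{l1}, since its spectral norm is at most the largest number of positions of $G$ in a line. For $t=2,\dots,5$, obtain $W_t$ by applying that lemma to a rescaled $R_t$, with two fresh blocks and large $\tau$. Then $\|R_6\|_\infty=O(\ell^{-5/4})$. Obtain $W_6$ from $R_6$ and the last block by Lemma \ref{l2}.

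The sum $W=\sum_{t=1}^6W_t\in\mathcal R$ satisfies
\begin{equation}\label{cert}
W_G=S_G,\qquad\|W_{G^c}\|_\infty\le1-\eta+o(1).
\end{equation}
Hence $X$ is a minimizer, and every minimizer is supported on $G$. The last assertion of Lemma \ref{l2} gives uniqueness. This proves (a).

For (b), we show that the measurements of a matrix in $\mathcal B$ can be reproduced at an $\ell_1$ cost of about $m$.

\begin{lemma}\label{l3}
Fix $\delta\in(0,1/10)$ and let $n=\lceil\delta N\rceil$. Let $V\in\mathcal B$ be a fixed $N\times N$ matrix with at least $n$ zero rows and $n$ zero columns. Then w.h.p.\ there is an $E$ with
\[
AEB^H=(1-5\delta)AVB^H,\qquad\|E\|_1\le(1+o(1))m.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{appC}.
\end{IEEEproof}

Let $\Phi_*=\min_{S\in\partial\|X\|_1}\Phi(S)$. By the minimax theorem, some $V\in\mathcal B$ has $\min_{S\in\partial\|X\|_1}\langle S,V\rangle=\Phi_*$. This minimum is a sum of contributions from the individual entries of $V$. Setting $n$ random rows and $n$ random columns to zero multiplies it, on average, by $(1-n/N)^2$, and does not increase any singular value. We may thus assume that $V$ is as in Lemma \ref{l3} and that the minimum is at least $(1-3\delta)\Phi_*$. If $W\in\mathcal R\cap\partial\|X\|_1$, then
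\begin{align*}
(1-5\delta)(1-3\delta)\Phi_*&\le(1-5\delta)\langle W,V\rangle\\
&=\langle W,E\rangle\le(1+o(1))m.
\end{align*}
For small $\delta$, this excludes $m\le(1-\epsilon)\Phi_*$.

It remains to treat $k\ell$. By symmetry, suppose that a column of $X$ has $k$ nonzero entries, and let $x$ be its sign vector. The corresponding column of $W$ is $A^Hv$ for some $v$. We have $k=\langle v,Ax\rangle$ and, w.h.p., $\|Ax\|^2=(1+o(1))k$. Hence $\|v\|^2\ge(1-o(1))k$.

For a fixed unit vector $w$,
\[
\Pr\{m\|A^Hw\|_\infty^2<(1-\delta)\ell\}\le\exp(-me^{\delta\ell}).
\]
Take a union bound over a $1/N$-net of size at most $(3N)^{2m}$. Since all columns of $A$ have norm at most two w.h.p., we get $m\|A^Hw\|_\infty^2\ge(1-2\delta)\ell$ for all unit $w$. Now $\|A^Hv\|_\infty\le1$ forces $m\ge(1-3\delta)k\ell$, which completes the proof.
\end{IEEEproof}

We say that $X$ has \emph{threshold} $m_0$ if, for every fixed $\epsilon\in(0,1)$, (\ref{bp}) succeeds w.h.p.\ when $m\ge(1+\epsilon)m_0$ and fails w.h.p.\ when $m\le(1-\epsilon)m_0$. Our main result is the following.

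\begin{theorem}\label{t2}
(a) Every separated channel has threshold $m^\star(p,L)$. Moreover, if $m\ge(1+\epsilon)m^\star(p,L)$, then (\ref{bp}) succeeds w.h.p.\ for each $X$ with $k\le p$ and $s\le p^2L$.

(b) Every $X$ with $s\ge32k^2\ell$ has threshold
\[
\min_{S\in\partial\|X\|_1}\Phi(S).
\]
If the support is a union of rectangles that share no line, then $s\ge2k^2\ell$ suffices, and the threshold is $\Phi(\sgn X)$.

(c) Whatever the support and signs, the threshold is $k\ell$ if $s/(k^2\ell)\to0$, and is $\sqrt{2s\ell}$ if $s/(k^2\ell)\to\infty$.
\end{theorem}

\begin{IEEEproof}
Suppose first that the support is a union of rectangles that share no line. Assign one uniform random phase to the rows and columns of each rectangle, and independent phases to all other lines. This defines diagonal unitary matrices $D,D'$ with $\E[DSD'^H]=\sgn X$ for every $S\in\partial\|X\|_1$. By convexity and unitary invariance,
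\begin{equation}\label{pinch}
\min_{S\in\partial\|X\|_1}\Phi(S)=\Phi(\sgn X).
\end{equation}
For a separated channel this equals $m^\star(p,L)$, so Theorem \ref{t1}(b) gives the failure statement in (a).

Now let $k\le p$ and $s\le p^2L$, and put $S=\sgn X$. Then $\|S\|\le p$. Convexity of $-\log(1-x)$ gives
\[
J(\theta S/p)\le-\tfrac L2\log(1-\theta^2),
\]
so $\Phi(S)\le m^\star$. At the minimizer in (\ref{mstar}), differentiation and the inequality $\log(1-\theta^2)\le-\theta^2$ give
\[
m^\star=\frac{pL\theta}{1-\theta^2},\qquad
\ell\le\frac{L\theta^2(1+\theta^2)}{2(1-\theta^2)}.
\]
Consequently,
\begin{align*}
\ell\Big(\frac p{m^\star}+\frac{p^2L}{(m^\star)^2}\Big)
&\le\tfrac12(1+\theta^2)(1+\theta-\theta^2)\\
&=1-\tfrac12(1-\theta)(1-\theta^3)\le1.
\end{align*}
Thus $\Lambda(S)\le m^\star$ as well, and Theorem \ref{t1}(a) completes the proof of (a). This argument does not require $L$ to be an integer. Taking $p=k$ and $L=s/k^2$, we obtain (c) from (\ref{mbounds}), (\ref{bounds}) and Theorem \ref{t1}(b).

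For (b), note from (\ref{bounds}) and (\ref{Lambda}) that $\Lambda(S)\le\Phi(S)$ whenever $\Phi(S)\ge2\ell\kappa(S)$. For $S=\sgn X$ this holds if $s\ge2k^2\ell$. Together with (\ref{pinch}), this settles the case of rectangles.

For a general support with $s\ge32k^2\ell$, every $S\in\partial\|X\|_1$ has $\Phi(S)\ge8k\ell$. It is therefore enough to find a minimizer with $\kappa(S)\le2k$. Let $\theta$ be optimal in (\ref{Phi}) for some minimizer. By (\ref{stat}), $\ell\ge\frac12\sum_au_a\ge\theta^2s/2$, so $\theta\le1/(4k)$.

Let $\mathcal C$ be the compact convex set of $S\in\partial\|X\|_1$ whose lines all have $\ell_1$ norm at most $2k$. With $G$ the support of $X$, consider the map
\[
S\mapsto\sgn X-\Big(\sum_{t\ge1}\theta^{2t}S(S^HS)^t\Big)_{G^c}.
\]
Since $\sum_{t\ge1}(2k\theta)^{2t}\le1/3$, the sum has entries bounded by $1/3$ and lines of $\ell_1$ norm at most $2k/3$. The map is thus continuous from $\mathcal C$ to itself, and Brouwer's theorem gives a fixed point. At that point the gradient $\theta^2S(I-\theta^2S^HS)^{-1}$ of the convex function $J(\theta S)$ vanishes off $G$. The fixed point therefore minimizes $J(\theta S)$, and hence $\Phi(S)$, over $\partial\|X\|_1$. It has $\kappa(S)\le2k$.
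\end{IEEEproof}

We can now count pilots.

\begin{theorem}\label{t3}
(a) Suppose that in (\ref{channel}) each index lies in the supports of at most $d$ of the $\alpha_l$ and at most $d$ of the $\beta_l$. If
\begin{align*}
m&\ge(1+\epsilon)\,m^\star(dp,L/d^2),\\
T&\ge\min\{m^2,\ Cm(L+\log m)\log^3m\},
\end{align*}
then the two-stage scheme returns $H_v$ w.h.p.

(b) If the channel is separated, $L\le p^2$, and $T\le(1-\epsilon)Lm^\star(p,L)$, then w.h.p.\ it does not return $H_v$.
\end{theorem}

\begin{IEEEproof}
We use the following result of Gross \cite{Gross}, in its form for non-Hermitian matrices. Let $Y=U\Sigma V^H\in\C^{m\times m}$ be a compact singular value decomposition of rank $r$. Suppose that the rows of $U$ and $V$ have squared norms at most $\nu r/m$, and that $\|UV^H\|_\infty^2\le\nu r/m^2$. Then nuclear norm minimization recovers $Y$ w.h.p.\ from $C\nu rm\log^2m$ uniformly random entries.

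The law of our $Y$ is unitarily invariant on both sides. We may therefore take $U$ and $V$ independent and Haar distributed, with $r\le L$. Standard tail bounds on the sphere give $\nu r=O((L+\log m)\log m)$ w.h.p. Hence the first stage succeeds. Since $H_v$ has $k\le dp$ and $s\le p^2L$, the second succeeds by Theorem \ref{t2}(a).

For (b), the scheme can return $H_v$ only if $\hat Y=Y$ and $H_v$ solves (\ref{bp}). By Theorem \ref{t2}(a), we may assume $m>(1-\epsilon)m^\star$. Then $m\ge L$ for large $N$, and $T<Lm$. Some column of $Y$ thus has fewer than $L$ observed entries. Given $A$, the columns of $Y$ are independent Gaussian vectors with covariance of rank $L$. The samples leave that column with a conditional law that has no atoms, so $\hat Y\ne Y$ almost surely.
\end{IEEEproof}

\subsection{Discussions}
For $d\le\sqrt L$, Theorem \ref{t3} and (\ref{mbounds}) give
\begin{equation}
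m=O(p\sqrt L\log N),\qquad T=O(pL^{3/2}\log^5N).
\end{equation}
For separated channels with $L\le p^2$, the scheme cannot succeed with fewer than $(1-\epsilon)pL^{3/2}\sqrt{2\ell}$ pilots. This lower bound concerns the two-stage scheme, not all possible pilot designs.

Direct $\ell_1$ recovery of a separated channel needs $T\ge p^2L/2$, whatever the measurements. Otherwise a nonzero real perturbation of the $p^2L$ magnitudes lies in the kernel, and the minimizer cannot be unique. The two-stage scheme therefore wins whenever $L\le cp^2/\log^{10}N$.

The case $d=L$ gives the codebook order $pL\log N$ of \cite{Li}. By Theorem \ref{t1}(b), this order is needed when all clusters share an arrival angle and have disjoint departure angles. We have not used \cite[Lemma 1]{Li}. Its proof sorts the error into groups of $k^2$ entries and treats each group as confined to $k$ rows and columns, which need not be so. Theorem \ref{t3} supplies an independent proof in our regime.

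Recovering $s$ entries out of $N^2$ from $m^2$ independent complex Gaussian measurements requires $m^2\sim s\log(N^2/m^2)=2s\ell$ at strong undersampling \cite{Maleki}. By Theorem \ref{t2}(c), the product structure costs nothing to first order when $s\gg k^2\ell$, for any signs. When $L=o(\ell)$, on the other hand, the threshold is $p\ell$, as for a single cluster.

Between these regimes the phases matter. Take $L=\lceil2\ell\rceil$ squares of side $p$ that share no line. With rank-one gains, the threshold is about $2.38\,p\ell$. Now keep the magnitudes, but give each square the phases of a Fourier matrix. Then $\|\sgn X\|=\sqrt p$, and Theorem \ref{t2}(b) with (\ref{bounds}) gives the threshold $2p\ell$. The low rank that helps the first stage thus makes the second stage harder.

One case is not resolved exactly. If $s$ has order $k^2\ell$ and neither (a) nor (b) of Theorem \ref{t2} identifies the threshold, our bounds place it between $\max\{k\ell,\sqrt{2s\ell}\}$ and $m^\star(k,s/k^2)$. These differ by a factor of at most two.

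\subsection{Extension to the Noisy Case}
Suppose that the first stage returns $\hat Y$ with $\|\hat Y-AXB^H\|_F\le\rho$. Let $\hat X$ minimize the $\ell_1$ norm subject to this tolerance, and put $E=\hat X-X$. Under the hypothesis of Theorem \ref{t1}(a), w.h.p.,
\begin{equation}
\|\hat X-X\|_F\le Cm\rho.
\end{equation}
Indeed, the smallest singular values of $A$ and $B$ are at least $\frac12\sqrt{N/m}$ w.h.p. The certificate $W=A^HMB$ in (\ref{cert}) therefore has $\|M\|_F\le4m$. From $\|\hat X\|_1\le\|X\|_1$ we get
\[
\tfrac\eta2\|E_{G^c}\|_1\le-\langle M,AEB^H\rangle\le8m\rho.
\]
Lemma \ref{l2} then gives $\|E_G\|_F\le C(\rho+\|E_{G^c}\|_1)$. Recovery is thus stable for any fixed margin above the threshold. We do not claim that the factor $m$ is optimal.

\section{Numerical Values}\label{sec:num}
By (\ref{stat}), $m^\star=pL\sqrt{w(w-1)}$, where $w>1$ solves $w-1-\frac12\log w=\ell/L$. The table compares this with the prediction $m_{\rm naive}=p\max\{\ell,\sqrt{2L\ell}\}$, obtained by treating each line, and the whole matrix, as an ordinary compressed sensing problem. The entries are evaluations of the asymptotic formula, not simulations.
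\begin{center}
\begin{tabular}{c|ccccc}
$L/\ell$&0.1&0.5&1&2&8\\\hline
$m^\star/(p\ell)$&1.17&1.55&1.88&2.38&4.23\\
$m_{\rm naive}/(p\ell)$&1.00&1.00&1.41&2.00&4.00
\end{tabular}
\end{center}
At $L=\ell/2$, the number $m^2$ of beam pairs in the product codebook is about $2.4$ times this prediction.

\section{Conclusions}\label{sec:con}
We determined the phase transition of $\ell_1$ recovery from Gaussian product codebooks for separated clusters, and showed that they are the worst case among matrices with the same total and line sparsity. The transition is governed by a log-determinant norm of the sign matrix. It fixes the sample complexity of two-stage mmWave channel estimation at $pL^{3/2}$, up to logarithms, for $L\le p^2$. We have not determined the exact threshold for random phase-only codebooks, or for $m$ proportional to $N$.

\appendices
\section{Proof of Lemma \ref{l1}}\label{appA}
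We may assume $R\ne0$. We start from $PRQ\in\mathcal R$, built from the first block, and then remove its few large errors. The idea of repairing exceptional entries of a certificate goes back to Cand\`es and Tao \cite{CT}. Here whole rows and columns must be repaired as well.

\emph{Step 1: Gaussian representation.}
For a fixed unit vector $y$, condition on $A_0y$. This gives
\[
Py=\|A_0y\|^2y+\mu^{-1/2}\|A_0y\|(I-yy^H)g,
\]
where $g$ is standard Gaussian on an enlarged probability space. Hence
\begin{equation}\label{rep}
\Delta y=\zeta y+(1+\zeta')g/\sqrt\mu,
\end{equation}
where $|\zeta|,|\zeta'|=O(\ell/\sqrt m)$ except with probability $e^{-c\ell^2}$. We may discard polynomially many events of this probability.

Let $g_i$ and $h_j$ be the Gaussian vectors associated with $\Delta e_i$ and $\Gamma e_j$. For each pair $(i,j)$ they are independent. Up to errors $O(\ell^3/\sqrt m)$,
\begin{equation}\label{three}
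\begin{gathered}
(\Delta R)_{ij}=\frac{g_i^HRe_j}{\sqrt\mu},\qquad
(R\Gamma)_{ij}=\frac{e_i^HRh_j}{\sqrt\mu},\\
(\Delta R\Gamma)_{ij}=\frac{g_i^HRh_j}{\mu}.
\end{gathered}
\end{equation}
The first formula uses only that $R$ has bounded entries and columns of norm $O(\sqrt m)$. The second uses the same for rows. The third uses both, together with $\|R\|_F=O(m)$. Under these conditions, each Gaussian form is $O(\ell^2)$ outside a discarded event.

Under the hypotheses of the lemma, Gaussian tails and Bernstein's inequality show that each form in (\ref{three}) exceeds $t$ in modulus with probability at most
\begin{equation}\label{tail}
C\exp(-c\ell\min\{t,t^2\}).
\end{equation}
In particular, all entries of the three matrices are $O(1)$ w.h.p.

\emph{Step 2: Counting large errors.}
Put $\omega=e^{-\ell^{1/3}}$ and
\[
\Xi=PRQ-R=\Delta R+R\Gamma+\Delta R\Gamma.
\]
Call an entry of a matrix \emph{bad} if its modulus exceeds $\ell^{-1/4}$ on $G$, or $\tau$ off $G$. We claim that w.h.p.:
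\begin{enumerate}
\item[(i)] after deleting at most $m\omega$ rows and $m\omega$ columns, $\Xi$ has at most $m^2\omega^2$ bad entries;
\item[(ii)] every row of $R\Gamma$ and every column of $\Delta R$ has at most $m\omega$ bad entries.
\end{enumerate}

By (\ref{tail}), the expected number of bad entries of $\Xi$ on $G$ is $O(m^2e^{-c\sqrt\ell})$. If $\tau$ is a large constant, there are none off $G$ w.h.p. Suppose instead that (\ref{sharp}) holds. Then
\begin{equation}\label{var}
\frac{\kappa(R)}\mu+\frac{\|R\|_F^2}{\mu^2}\le\frac{\tau^2}{(1+\eta)\ell}.
\end{equation}
Call a line of $R$ \emph{strong} if its squared norm exceeds $m/\ell^3$, and \emph{weak} otherwise. There are $O(m\ell^2)$ strong lines. For a weak line, the corresponding linear form in (\ref{three}) is $O(\ell^{-1/2})$ outside a discarded event. There are three cases for a position $(i,j)$ off $G$.

If both lines are weak, a bad entry requires $|g_i^HRh_j|\ge(1+\eta/2)\Phi(R)$. The phase of this variable is uniform and independent of its modulus. By (\ref{chernoff}), the probability is at most $Ce^{-2(1+\eta/3)\ell}$. Since $N=me^\ell$, the expected count is $O(m^2e^{-c\ell})$.

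If both lines are strong, (\ref{tail}) gives an expected count of $O(m^2\ell^4e^{-c\ell})$.

Suppose that row $i$ is strong and column $j$ is weak. Up to $o(1)$, and conditionally on $g_i$, the entry $\Xi_{ij}$ is complex Gaussian with standard deviation
\[
\nu_i=\mu^{-1/2}\|R^H(e_i+g_i/\sqrt\mu)\|.
\]
The mean of $\nu_i^2$ is bounded by (\ref{var}), and $\nu_i$ is an $O(1/\ell)$-Lipschitz function of $g_i$. By Gaussian concentration,
\[
\nu_i^2\le\frac{\tau^2}{(1+\eta/2)\ell}
\]
except with probability $e^{-c\ell}$. Delete the strong rows that violate this bound. Their expected number is $o(m\omega)$. In any remaining strong row, the entry is bad with probability at most $e^{-(1+\eta/3)\ell}$. There are $O(Nm\ell^2)$ such positions, so the expected count is $O(m^2\ell^2e^{-c\ell})$. Strong columns are treated symmetrically. All expected counts of bad entries are $o(m^2\omega^2)$, and Markov's inequality proves (i).

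For (ii), apply (\ref{rep}) to $\Gamma$, with $y$ proportional to $R^He_i$. Up to the errors above, row $i$ of $R\Gamma$ has independent Gaussian entries of variance at most $\kappa(R)/\mu$. The expected number of these that can be bad is at most
\[
O(me^{-c\sqrt\ell})+Ne^{-(1+c)\ell}=o(m\omega).
\]
By Chernoff's bound, the count exceeds $m\omega$ with probability at most $2^{-m\omega}$. A union bound and symmetry prove (ii).

\emph{Step 3: Repair.}
Call a line \emph{heavy} if it was deleted in (i), or if it contains more than $m\omega$ of the remaining bad entries. There are at most $2m\omega$ heavy rows and $2m\omega$ heavy columns. Let $D_1,D_2$ be the coordinate projections onto them, and put
\[
P_0=I+(I-D_1)\Delta,\qquad Q_0=I+\Gamma(I-D_2).
\]
The $(i,j)$ entry of $P_0RQ_0-R$ is $\Xi_{ij}$ if neither line is heavy. It is $(R\Gamma)_{ij}$ if only the row is heavy, $(\Delta R)_{ij}$ if only the column is heavy, and zero if both are. Let $E$ be the restriction of $P_0RQ_0-R$ to its bad entries. By (i) and (ii), $E$ has $O(m\omega)$ nonzero entries per line and $O(m^2\omega^2)$ in total, all bounded.

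Let $P'=I+\Delta'$ and $Q'=I+\Gamma'$ come from the second block. Define
\[
W=(P-P'D_1\Delta)R(Q-\Gamma D_2Q')-P'EQ'.
\]
Its columns lie in the range of $A^H$ and its rows lie in the row space of $B$, so $W\in\mathcal R$. Expanding gives
\begin{equation}\label{expand}
W=P_0RQ_0-E-\Delta'E_1-E_2\Gamma'+\Delta'E_3\Gamma',
\end{equation}
where
\begin{gather*}
E_1=D_1\Delta RQ_0+E,\qquad E_2=P_0R\Gamma D_2+E,\\
E_3=D_1\Delta R\Gamma D_2-E.
\end{gather*}
These three matrices have bounded entries and are independent of the second block. The columns of $E_1$, the rows of $E_2$, and all lines of $E_3$ have $O(m\omega)$ nonzero entries. Also $\|E_3\|_F=O(m\omega)$. By (\ref{three}) for the second block, the last three terms of (\ref{expand}) have entries of size
\[
O(\ell^2\sqrt\omega+\ell^3/\sqrt m)=o(\ell^{-1/4})
\]
w.h.p. Since $P_0RQ_0-E-R$ has no bad entries, the lemma follows.

\section{Proof of Lemma \ref{l2}}\label{appB}
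We expand the least squares certificate in a Neumann series and bound its moments, as in \cite{CRT}. The main step is to compare $G$ with a full square.

Let $K=\lfloor c_0\mu\rfloor$, where $c_0$ is a small constant. For large $N$, the set $G$ has at most $K$ positions per line and $K^2$ in total. Let $\Pi$ be the projection onto matrices supported on $G$. Consider the self-adjoint operator $\mathcal Z(E)=PEQ-E$, whose entries are
\[
\mathcal Z_{(i,j),(i',j')}=\Delta_{ii'}\delta_{jj'}+\delta_{ii'}\Gamma_{j'j}+\Delta_{ii'}\Gamma_{j'j}.
\]
Wick's formula gives
\[
\E\prod_{a=1}^n\Delta_{i_ai'_a}=\sum_\sigma\mu^{\#\sigma-n}\prod_{a=1}^n\delta_{i'_ai_{\sigma(a)}},
\]
where $\sigma$ ranges over permutations without fixed points and $\#\sigma$ counts cycles. The same holds for $\Gamma$. Thus the mean of a product of entries of $\mathcal Z$ and their conjugates is a nonnegative combination of indicators. Each indicator prescribes equalities among row indices and among column indices. The coefficients do not depend on the indices.

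Sum one such indicator over all choices of its positions in $G$, allowing one further position to be fixed arbitrarily. Let $v$ be the number of classes of equal indices that are not tied to the fixed position. Choose the positions one at a time. A position with zero, one or two undetermined indices has at most $1$, $K$ or $K^2$ choices, respectively. The sum is therefore at most $K^v$. For the square $\{1,\dots,K\}^2$, with fixed position $(1,1)$, it equals $K^v$.

Let $\mathcal Z_0$ be the compression of $\mathcal Z$ to this square, and let $\mathbf 1\in\C^K$ be the all-ones vector. Since $\|R\|_\infty\le1$, we have shown that
\begin{align}
\E\tr(\Pi\mathcal Z\Pi)^{2q}&\le\E\tr\mathcal Z_0^{2q},\label{w1}\\
\E\big|[(\mathcal Z\Pi)^tR]_{ij}\big|^{2q}&\le\E\big|[\mathcal Z_0^t(\mathbf 1\mathbf 1^T)]_{11}\big|^{2q}.\label{w2}
\end{align}

Let $\Delta_0,\Gamma_0$ be the leading $K\times K$ submatrices of $\Delta,\Gamma$. The standard singular value bounds for Gaussian matrices give $\E\|\Delta_0\|^n\le(C\sqrt{K/\mu})^n$ for $n\le K$. Choose $c_0$ so that this is at most $10^{-n}$, and let $q=\lceil2\log N\rceil$. The right side of (\ref{w1}) is at most $K^2(0.21)^{2q}$. Hence $\|\Pi\mathcal Z\Pi\|\le1/2$ w.h.p. This gives $\|A_0EB_0^H\|_F^2\ge\|E\|_F^2/2$ for $E$ supported on $G$, which proves the last assertion of the lemma.

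On this event, set
\[
W=(I+\mathcal Z)\sum_{t\ge0}(-\Pi\mathcal Z\Pi)^tR\in\mathcal R.
\]
Then $W_G=R$, while off $G$
\begin{equation}\label{series}
W_{ij}=\sum_{t\ge1}(-1)^{t-1}[(\mathcal Z\Pi)^tR]_{ij}.
\end{equation}
The variable on the right of (\ref{w2}) is a sum of $3^t$ terms
\[
(e_1^H\Delta_0^a\mathbf 1)(\mathbf 1^T\Gamma_0^be_1),\qquad a,b\le t\le a+b.
\]
The law of $\Delta_0$ is invariant under conjugation by unitary matrices fixing $e_1$. The component of $\Delta_0^ae_1$ orthogonal to $e_1$ may thus be given a uniform direction, independent of $\|\Delta_0\|$. For $t\le2q$, it follows that $e_1^H\Delta_0^a\mathbf 1$ has $L^{2q}$ norm at most $C\sqrt q\,10^{-a}$. The same bound applies to the independent second factor.

The $t$th term of (\ref{series}) therefore has $L^{2q}$ norm at most $Cq(0.3)^t$. By Markov's inequality and a union bound, the sum over $t\le2q$ is $O(q)$ at all positions w.h.p. Finally, all entries of $\mathcal Z$ are bounded w.h.p., so the $t$th term is also at most $CK^22^{-t}$ in modulus. The terms with $t>2q$ sum to $o(1)$. Since $q=O(\ell)$, the proof is complete.

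\section{Proof of Lemma \ref{l3}}\label{appC}
The lemma is a sharp quotient property, in the spirit of \cite{Woj}, for a product of two codebooks. The use of level sets of a rate function to describe random polytopes goes back to \cite{DFM}.

\emph{Step 1: Compression nearly preserves $\mathcal B$.}
By von Neumann's trace inequality, $J^*(V)=\tr\varphi(V^HV)$, where
\[
\varphi(x)=\max_{0\le\theta<1}\big\{\theta\sqrt x+\tfrac12\log(1-\theta^2)\big\}.
\]
The maximizer satisfies $\sqrt x=\theta/(1-\theta^2)$, and $\varphi'(x)=(1-\theta^2)/2$. Thus $\varphi$ is increasing and concave, with $\varphi(0)=0$. Put $V_1=V\varphi'(V^HV)^{1/2}$. Concavity of $\varphi$ and of its trace function gives $\|V_1\|_F^2\le J^*(V)$ and
\[
J^*(AV)\le J^*(V)+\|AV_1\|_F^2-\|V_1\|_F^2.
\]
The difference of the last two terms has mean zero and variance at most $\ell^2/m$. Repeating the argument for $B$ gives $J^*(AVB^H)\le(1+\delta)\ell$ w.h.p. By convexity of $J^*$,
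\[
Y_0\triangleq(1-5\delta)AVB^H\in(1-4\delta)\mathcal B,
\]
where $\mathcal B$ is now taken in $\C^{m\times m}$.

Let $A_1,B_1$ consist of $n$ columns of $A,B$ indexed by zero rows and zero columns of $V$, respectively. They are independent of $Y_0$, which we now regard as fixed.

\emph{Step 2: Writing $Y_0$ as a Gaussian average.}
Let $g,h\in\C^m$ be independent standard Gaussian vectors. Let $\mathcal P$ be the set of probability densities $\psi(g,h)$, relative to their joint law, such that:
\begin{itemize}
\item $\psi$ vanishes unless $\|g\|^2,\|h\|^2\le2m$;
\item $\psi\le e^{2(1-\delta)\ell}$;
\item both marginals $\E_g\psi$ and $\E_h\psi$ are at most $e^{(1-\delta)\ell}$.
\end{itemize}
We claim that $Y_0=\E[\psi gh^H]$ for some $\psi\in\mathcal P$. The set $\mathcal P$ is convex and weakly compact in $L^2$. By separation, it suffices to find, for each $M\ne0$, a density $\psi\in\mathcal P$ with
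\begin{equation}\label{goal}
\E[\psi\xi]\ge(1-4\delta)\Phi(M),\qquad\xi\triangleq\Re g^HMh.
\end{equation}
By unitary invariance, take $M$ diagonal and nonnegative. With the independent vectors $u=(g+h)/\sqrt2$ and $v=(g-h)/\sqrt2$,
\[
\xi=\tfrac12(u^HMu-v^HMv).
\]
This is a linear combination of independent exponential variables, so its density and its tail function are log-concave.

Let $\lambda=(1-2\delta)\ell$, and choose $x>0$ with $\Pr\{\xi\ge x\}=e^{-2\lambda}$. Chernoff's bound is nearly tight for log-concave laws (cf.\ \cite{BC}), as the following argument shows. Let $t>0$ be a slope at $x$ of the convex function $-\log\Pr\{\xi\ge\cdot\}$. Then
\[
\Pr\{\xi\ge y\}\le e^{-2\lambda-t(y-x)}\quad\text{for all }y.
\]
Thus $\xi$ is stochastically dominated by $x-2\lambda/t$ plus an exponential variable of rate $t$. Taking $\theta=(1-\delta)t/2$ in (\ref{J}) gives
\[
J(\theta M)\le\theta x-(1-\delta)\lambda+\tfrac12\log(1/\delta).
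\]
For large $N$, it follows that
\begin{equation}\label{xbig}
x\ge\frac{(1-4\delta)\ell+J(\theta M)}\theta\ge(1-4\delta)\Phi(M).
\end{equation}

To control the marginals, we show that the deviation $\xi\ge x$ can be shared equally between $g$ and $h$. Multiplying $v$ by a uniform phase preserves the joint law, the value of $\xi$, and the sum
\[
\|Mg\|^2+\|Mh\|^2=\|Mu\|^2+\|Mv\|^2\ge2|u^HM^2v|.
\]
The difference is $\|Mg\|^2-\|Mh\|^2=2\Re u^HM^2v$. Conditionally on $\xi\ge x$, its modulus is therefore at most $1/\ell$ times the sum with probability at least $1/(2\ell)$. In that case the two norms are within a factor $b=\sqrt{(\ell+1)/(\ell-1)}$ of each other.

Choose $r$ with $\Pr\{\|Mg\|>r\}=e^{-\lambda}/\ell$. Both norms exceed $r$ with probability $e^{-2\lambda}/\ell^2$. Let $\mathcal E$ be the event that
\[
\xi\ge x,\quad\|Mg\|,\|Mh\|\le br,\quad\|g\|^2,\|h\|^2\le2m.
\]
Then, for large $N$,
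\[
\Pr(\mathcal E)\ge e^{-2\lambda}\Big(\frac1{2\ell}-\frac1{\ell^2}\Big)-2e^{-cm}\ge\frac{e^{-2\lambda}}{4\ell}.
\]
Given $g$, the variable $\xi$ is $\mathcal N(0,\|Mg\|^2/2)$. Write $f(a)$ for the probability that $\xi\ge x$ given $\|Mg\|=a$. This function is increasing, so $f(r)e^{-\lambda}/\ell\le e^{-2\lambda}$. The lower bound on Gaussian tails gives $x^2/r^2\ge(1-o(1))\lambda$. Hence
\[
f(br)\le e^{-x^2/(br)^2}\le e^{-(1-o(1))\lambda},
\]
uniformly in $M$. The density $\psi=1_{\mathcal E}/\Pr(\mathcal E)$ is at most $4\ell e^{2\lambda}$, and its marginals are at most $4\ell e^{2\lambda}f(br)\le e^{(1+o(1))\lambda}$. Thus $\psi\in\mathcal P$. By (\ref{xbig}) it satisfies (\ref{goal}), and the claim follows.

\emph{Step 3: Replacing the average by a finite sum.}
Fix $\psi\in\mathcal P$ with $Y_0=\E[\psi gh^H]$. Let $g_i,h_j$ be the columns of $\sqrt mA_1,\sqrt mB_1$. Put $E'_{ij}=mn^{-2}\psi(g_i,h_j)$, so that
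\[
Y_1\triangleq A_1E'B_1^H=\frac1{n^2}\sum_{i,j}\psi(g_i,h_j)g_ih_j^H.
\]
For a matrix-valued function $\chi(g,h)$, the mean squared error of such a double average is at most
\begin{equation}\label{hoeff}
\frac{\E\|\chi\|_F^2}{n^2}+\frac{\E\|\E_h\chi\|_F^2+\E\|\E_g\chi\|_F^2}{n},
\end{equation}
because terms sharing no index are independent.

Take $\chi=\psi gh^H$. The first term is at most $4m^2e^{2(1-\delta)\ell}/n^2=o(1)$. For a unit vector $w$, splitting according to whether $|w^Hh|\le\ell$ gives
\[
|\E_h[\psi w^Hh]|\le\ell\,\E_h\psi+1.
\]
Therefore $\E\|\E_h\chi\|_F^2=O(m\ell^2e^{(1-\delta)\ell})=o(n)$, and likewise for $\E_g\chi$. Thus $\|Y_1-Y_0\|_F=o(1)$ w.h.p. Applying (\ref{hoeff}) to $\chi=\psi$ gives $\|E'\|_1=(1+o(1))m$ w.h.p.

Finally, the pseudoinverses of $A_1$ and $B_1$ have norms at most $2\sqrt{m/n}$ w.h.p. The matrix $E''=A_1^\dagger(Y_0-Y_1)(B_1^\dagger)^H$ then satisfies
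\[
\|E''\|_1\le n\|E''\|_F\le4m\|Y_0-Y_1\|_F=o(m).
\]
Since $A_1(E'+E'')B_1^H=Y_0$, padding $E'+E''$ with zeros gives the required $E$.

\end{document}
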